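# Dimension Four Is Critical for the Local Poincaré Inequality on Random Geometric Graphs with a Doubling Sampling Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what remains of the local Poincaré inequality (LPI) of Göbel and Blanchard for unweighted $\varepsilon$-neighborhood graphs when the sampling measure is doubling but not Ahlfors regular. The $n$ vertices are drawn from a closed connected $k$-dimensional submanifold of $\mathbb R^K$. Small balls have doubling constant at most $2^{k+a}$, and every $\varepsilon$-ball contains $\gg\ln n$ points on average.

At the least possible value $a=0$, (LPI) holds with high probability if $k\le3$. For $k=4$ it holds with $r^2\ln(er)$ in place of $r^2$, and for $k\ge5$ with $r^{k-2}$. Both orders are attained on the round sphere. For every $a>0$ and on every such manifold, the worst-case exponent of $r$ is $2+\Gamma$, where $\Gamma\asymp\min(a,a^2)$ if $k\le3$ and $\Gamma-(k-4)\asymp a$ if $k\ge4$. The implied constants depend only on $k$.

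## 1 Introduction

This paper asks how much regularity of the sampling distribution a local Poincaré inequality on a random geometric graph requires. The setting is that of manifold learning. A sample is drawn from a probability measure $\mu$ on a $k$-dimensional submanifold $\mathcal M\subset\mathbb R^K$, and points at Euclidean distance at most $\varepsilon$ are joined. The Laplacian of this graph then stands in for the unknown geometry [BN03].

Göbel and Blanchard [GB19] proved two properties of this graph under two different hypotheses. Volume doubling (VD) for the counting measure needs only
$$\mu(B(x,2s))\le 2^v\mu(B(x,s)).$$
The local Poincaré inequality (LPI), formulated with the degree measure, is proved for Ahlfors regular $\mu$, that is, for densities bounded above and below. Doubling of the degree measure is obtained when all degrees are comparable. Since the degree measure governs the random walk, one would like to know what the doubling hypothesis alone gives for it, and how the answer depends on $v$.

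To our knowledge, later work does not settle this. Rosa and Rousseau [RR24] use the inequality to obtain heat kernel bounds for regression. Kiwi, Martinez and Mitsche [KMM25] treat isoperimetry and mixing on much sparser graphs, for uniform intensity. Divol [Div26] shows that empirical measures inherit doubling together with a coarse Poincaré inequality from $\mu$, without Ahlfors regularity. His inequality uses the empirical measure and a supremum gradient, rather than degrees and a sum over edges.

The exponent $v$ is always at least $k$. We find the worst-case factor that replaces $r^2$ in (LPI) on graph balls of radius $r$:

| | $k\le3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|
| $v=k$ | $r^2$ | $r^2\ln(er)$ | $r^{k-2}$ |
| $v=k+a$, $0<a\le1$ | $r^{2+\Theta(a^2)}$ | $r^{2+\Theta(a)}$ | $r^{k-2+\Theta(a)}$ |

Thus doubling with exponent $v$ can replace Ahlfors regularity, on all $k$-manifolds, exactly when $v=k\le3$. The examples behind the table satisfy the lower Ahlfors bound. Those in the first row have the same doubling constant as the uniform measure on the sphere.

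Two known facts explain the critical dimension. First, an unweighted graph sees the square of the density [CL06]. Second, measures on $\mathbb R^k$ with minimal doubling constant are absolutely continuous [Sjö97] and have superharmonic densities, as shown by Benito F. de la Cigoña, Cabrera Linares, Conde Alonso and Tradacete [BCCT25]. The extreme such density, $|x|^{2-k}$, stops being locally square integrable at $k=4$. Our treatment of $v=k$ builds on their observation.

For $v>k$ there is no such differential inequality, and $\mu$ may be singular. The main work is a stability estimate for nearly minimal doubling constants (Proposition 5.1), whose exponents have the correct order in every dimension.

Section 2 contains the setting and the results. Section 3 reduces the graph problem to moment estimates for $\mu$. Section 4 treats $v=k$ and Section 5 treats $v>k$.

## 2 Main results

### 2.1 Setting, notation and goals

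Let $\mathcal M\subset\mathbb R^K$ be a smooth compact connected submanifold without boundary, of dimension $k\ge1$. We write $d$ for the geodesic distance, $B(x,s)$ for open balls, and $dx$ or $|\cdot|$ for the Riemannian measure. The Riemannian average of $F$ over a ball $B$ is $\langle F\rangle_B$, and $2B$ is the concentric ball of twice the radius.

**Definition 2.1 (volume doubling).** A measure $\mu$ satisfies VD($v$) if $0<\mu(2B)\le2^v\mu(B)$ for all balls $B$. It satisfies the restricted condition rVD($v$) if this holds for all balls of radius at most some $s_0>0$.

By compactness, rVD($v$) implies that $\mu$ is doubling with some constant. It also gives $\mu(B(x,s))\ge cs^v$ for small $s$, and hence $v\ge k$.

The vertex set $\mathcal V$ of the graph $G$ consists of $n$ independent samples from $\mu$. We put $x\sim y$ if $0<\|x-y\|\le\varepsilon$. Closed balls for the shortest path distance are denoted by $B_G(x,r)$, and $\operatorname{vol}U=\sum_{y\in U}\deg(y)$.

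For $r,\lambda\ge1$, let $C_P(r,\lambda)$ be the least constant such that
$$\sum_{y\in B_G(x,r)}\deg(y)\,(f(y)-\bar f)^2\le C_P(r,\lambda)\,r^2\sum_{\substack{y,z\in B_G(x,\lambda r)\\ y\sim z}}(f(y)-f(z))^2\tag{1}$$
for all $x\in\mathcal V$ and $f:\mathcal V\to\mathbb R$. Here $\bar f$ is the degree-weighted mean over $B_G(x,r)$. For $\lambda=\infty$ the right-hand sum runs over the whole graph, so $C_P(r,\infty)\le C_P(r,\lambda)$ for every $\lambda$. We also set
$$C_D(r)=\max_{x\in\mathcal V}\frac{\operatorname{vol}B_G(x,2r)}{\operatorname{vol}B_G(x,r)}.$$

Property (LPI), and (VD) for the degree measure, say that these quantities are bounded independently of $r$ and $n$. Our goal is to find how fast they can grow.

### 2.2 Asymptotics

Throughout, $\mathcal M$ and $\mu$ are fixed, $n\to\infty$, and
$$\varepsilon=\varepsilon(n)\to0,\qquad \frac{n\,\inf_x\mu(B(x,\varepsilon))}{\ln n}\to\infty.\tag{2}$$
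If $\mu\ge c\,dx$, this is the regime $n\varepsilon^k/\ln n\to\infty$ of [GB19]. "With high probability" (w.h.p.) means with probability tending to one, for every sequence satisfying (2). Unless stated otherwise, constants $c,C>0$ and those implicit in $\asymp$ may depend on $\mathcal M$, $\mu$ and the other fixed parameters. They never depend on $n$, $\varepsilon$ or the ball considered.

A *gauge* is a nondecreasing function $\Phi:[1,\infty)\to[1,\infty)$ with $\Phi(2r)\le C\Phi(r)$.

**Definition 2.2 (loss).** The measure $\mu$ has *loss at most* $\Phi$ if w.h.p.
$$C_P(r,\lambda_0)+C_D(r)\le C\,\Phi(r)\quad\text{for all }r\ge1,$$
where $\lambda_0<\infty$ depends only on $\mathcal M$. It has *loss at least* $\Phi$ *at scale* $R$ if w.h.p.
$$C_P(R/\varepsilon,\infty)\ge c\,\Phi(1/\varepsilon)\quad\text{and}\quad\sup_{1\le r\le R/\varepsilon}C_D(r)\ge c\,\Phi(1/\varepsilon).$$

### 2.3 Main results

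Below, $R\in(0,\operatorname{diam}\mathcal M]$ is arbitrary. Choosing it small places the counterexamples inside the range of radii considered in [GB19]. Define
$$\Phi_k(r)=\begin{cases}1,&k\le3,\\ \ln(er),&k=4,\\ r^{k-4},&k\ge5,\end{cases}\qquad\quad \omega_k(a)=\begin{cases}\min(a,a^2),&k\le3,\\ a,&k\ge4.\end{cases}$$

**Theorem 2.3 (minimal doubling constant).**

(i) *Every probability measure on $\mathcal M$ satisfying* rVD($k$) *has loss at most $\Phi_k$.*

(ii) *On the unit sphere $S^k$, $k\ge4$, there is a probability measure $\mu\ge c\,dx$ that satisfies* VD($k$) *and has loss at least $\Phi_k$ at scale $R$.*

**Theorem 2.4 (arbitrary doubling constant).** *There are $c_k,C_k>0$, depending only on $k$, such that the following holds for every $\mathcal M$ and every $a>0$.*

(i) *Every probability measure satisfying* rVD($k+a$) *has loss at most $r^\gamma$, where*
$$\gamma=\min\{(k-4)_++C_k\,\omega_k(a),\ 2a+k\}.$$

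(ii) *If $a\le1$, there is a probability measure $\mu\ge c\,dx$ that satisfies* rVD($k+a$) *and has loss at least $r^\gamma$ at scale $R$, where*
$$\gamma=(k-4)_++c_k\,\omega_k(a).$$
*If $dx$ satisfies* VD($k$)*, as on spheres and flat tori, then $\mu$ satisfies* VD($k+a$).

(iii) *If $a>1$ and $\gamma<2a-1$, there is a probability measure satisfying* rVD($k+a$) *for which $C_P(R/\varepsilon,\infty)\ge c\,\varepsilon^{-\gamma}$ w.h.p.*

Let $\Gamma(a)$ be the infimum of all $\gamma\ge0$ such that every probability measure on $\mathcal M$ satisfying rVD($k+a$) has loss at most $r^\gamma$.

**Corollary 2.5.**

(i) *For all $a>0$ we have $\Gamma(a)-(k-4)_+\asymp\omega_k(a)$, with constants depending only on $k$. For $a>1$ we have $2a-1\le\Gamma(a)\le2a+k$. The same bounds hold if the loss is measured by $C_P$ alone.*

(ii) *Let $v\ge k$. Condition* VD($v$) *implies* (LPI) *w.h.p. on every $k$-dimensional $\mathcal M$ if and only if $v=k\le3$. The same is true with* (LPI) *replaced by doubling of the degree measure.*

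*Proof.* Part (i) follows from Theorem 2.4 and the monotonicity of $\Gamma$. For (ii), use Theorem 2.3 when $v=k$, and Theorem 2.4(ii) on $S^k$ with $a=\min(v-k,1)$ when $v>k$. ∎

### 2.4 Applications: spectral gap and correlation dimension

Let $\operatorname{gap}(G)$ be the second smallest eigenvalue of the random walk Laplacian of $G$.

**Corollary 2.6.** *Under* rVD($k$)*, w.h.p. $\operatorname{gap}(G)\ge c\,\varepsilon^2/\Phi_k(1/\varepsilon)$. For the measures of Theorem 2.3(ii), the gap is w.h.p. of order $\varepsilon^2/\ln(1/\varepsilon)$ if $k=4$, and of order $\varepsilon^{k-2}$ if $k\ge5$.*

*Proof.* The left side of (1) does not decrease when the ball is replaced by $\mathcal V$. Hence $r^2C_P(r,\infty)\le1/(2\operatorname{gap}(G))$, with equality once $r$ exceeds the diameter of $G$. This diameter is $O(1/\varepsilon)$ by Lemma 3.1. Now apply Theorem 2.3. ∎

The proofs also give a statement that does not involve graphs. The lower correlation dimension of $\mu$ is
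$$\dim_2\mu=\liminf_{\varepsilon\to0}\frac{\ln\int\mu(B(x,\varepsilon))\,d\mu(x)}{\ln\varepsilon}.$$

**Corollary 2.7.** *For $0<a\le1$, the infimum of $\dim_2\mu$ over probability measures on $\mathcal M$ satisfying* rVD($k+a$) *is $k-\Theta(a^2)$ if $k\le3$, and $4-\Theta(a)$ if $k\ge4$. The constants depend only on $k$.*

This is proved at the end of Section 5.

## 3 Preliminaries: from the graph to the squared density

In this section $\mu$ is any doubling probability measure on $\mathcal M$. Put
$$\rho_s(x)=s^{-k}\mu(B(x,s)),\qquad w=\rho_\varepsilon^2,\qquad h=\varepsilon/10.$$

### 3.1 Distances and counting points

For small $\varepsilon$, $d(x,y)\le\varepsilon$ implies $\|x-y\|\le\varepsilon$, which in turn implies $d(x,y)\le2\varepsilon$.

Let $\{z_i\}$ be a maximal $h$-separated set and $\{Q_i\}$ its Voronoi partition, so that $B(z_i,h/2)\subset Q_i\subset B(z_i,h)$. Two cells are *neighbors*, written $i\sim j$, if $d(z_i,z_j)\le3h$. Each cell has boundedly many neighbors. Distinct vertices in equal or neighboring cells are adjacent in $G$. Let $N_i$ be the number of vertices in $Q_i$.

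**Lemma 3.1.** *W.h.p. the following statements hold.*

(a) *For all $i$, all $j\sim i$ and all $y\in\mathcal V\cap Q_i$, we have $\deg(y)\asymp N_j\asymp N_i\ge2$ and*
$$\operatorname{vol}(\mathcal V\cap Q_i)\asymp N_i^2\asymp n^2\varepsilon^k\int_{Q_i}w.$$

(b) *For $x\in\mathcal V$ we have $B_G(x,r)\subset\overline B(x,2r\varepsilon)$. For integers $j\ge1$, the ball $B_G(x,j)$ contains all vertices of every cell meeting $\overline B(x,jh)$.*

*Proof.* By doubling and (2), $n\min_i\mu(Q_i)/\ln n\to\infty$. In particular there are at most $n$ cells. Chernoff's inequality and a union bound give $\frac12\le N_i/(n\mu(Q_i))\le2$ for all $i$, w.h.p.

The neighbors of a vertex $y\in Q_i$ include the other vertices of $Q_i$, and they lie in boundedly many cells of comparable measure. Moreover $\varepsilon^k\rho_\varepsilon\asymp\mu(Q_i)$ on $Q_i$. This proves (a).

The first inclusion in (b) is immediate. For the second, divide a geodesic into $j$ pieces of length at most $h$. Consecutive division points lie in equal or neighboring cells, and no cell is empty. ∎

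From now on we work on this event.

### 3.2 Two criteria

**Proposition 3.2 (upper bound).** *Let $\Phi_+,\Phi_-$ be gauges and $s_1>0$. Suppose that, for both signs,*
$$\langle\rho_\varepsilon^{\pm2}\rangle_{B(x,s)}\le C\,\Phi_\pm(s/\varepsilon)\,\rho_s(x)^{\pm2}\qquad(x\in\mathcal M,\ 0<\varepsilon\le s\le s_1).\tag{3}$$
*Then $\mu$ has loss at most $\Phi=\Phi_+\Phi_-$.*

The proof combines the Muckenhoupt weight approach to Poincaré inequalities [FKS82] with a discretization in the style of [CS95].

*Proof.* Fix $x\in\mathcal V$ and $r\ge1$. Every ball $B'$ of radius $O(r\varepsilon)$ satisfies
$$\langle w\rangle_{B'}\langle w^{-1}\rangle_{B'}\le C\Phi(r).\tag{4}$$
For radii in $[\varepsilon,s_1]$ this follows from (3), and for smaller radii from doubling. For larger radii, cover $\mathcal M$ by finitely many balls of radius $s_1$ and apply (3) to each.

*Doubling.* By Lemma 3.1,
$$\frac{\operatorname{vol}B_G(x,2r)}{\operatorname{vol}B_G(x,r)}\le C\,\frac{\int_{B(x,5r\varepsilon)}w}{\int_{B(x,r\varepsilon/20)}w}.$$
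The Cauchy–Schwarz inequality $|E|^2\le\int_Ew\int_Ew^{-1}$ and (4) bound this by $C\Phi(r)$.

*A weighted inequality on $\mathcal M$.* Choose $s_*=s_*(\mathcal M)$ so that normal coordinates are 2-bi-Lipschitz on balls of radius $s_*$. Let $B=B(x,3r\varepsilon)$ if $3r\varepsilon\le s_*$, and $B=\mathcal M$ otherwise. For every Lipschitz $g$ there is a number $g_0$ with
$$|g(y)-g_0|\le C\int_B|\nabla g(z)|\,d(y,z)^{1-k}\,dz\qquad(y\in B).$$
For small balls this is the standard potential estimate [GT01, Lemma 7.16] in normal coordinates. For $B=\mathcal M$, combine that estimate with the $L^1$ Poincaré inequality of $\mathcal M$.

Put $H=|\nabla g|1_B$. The right side is at most $C\sum_ss^{1-k}\int_{B(y,s)}H$, the sum running over dyadic $s\le Cr\varepsilon$. By Cauchy–Schwarz, Fubini and (4),
$$\int\Big(\int_{B(y,s)}H\Big)^2w(y)\,dy\le\sup_z\Big(\int_{B(z,2s)}w\int_{B(z,2s)}w^{-1}\Big)\int H^2w\le Cs^{2k}\Phi(r)\int H^2w.$$
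Summing the $L^2(w)$ norms over $s$ gives
$$\int_B|g-g_0|^2w\le C(r\varepsilon)^2\Phi(r)\int_B|\nabla g|^2w.\tag{5}$$

*Discretization.* Given $f$, let $F_i$ be its arithmetic mean on $\mathcal V\cap Q_i$. Normalize the functions $(1-4d(\cdot,Q_i)/h)_+$ to a partition of unity $\varphi_i$, and set $g=\sum_iF_i\varphi_i$. Then $g=F_i$ on $B(z_i,h/4)$, and $|\nabla g|\le Ch^{-1}\sum_{j\sim i}|F_i-F_j|$ on $Q_i$. So (5) and Lemma 3.1 give
$$\sum_{Q_i\subset B}N_i^2(F_i-g_0)^2\le Cr^2\Phi(r)\sum_{Q_i\cap B\ne\emptyset}\ \sum_{j\sim i}N_iN_j(F_i-F_j)^2.$$
With sums over vertices, we also have
$$N_iN_j(F_i-F_j)^2\le\sum_{y\in Q_i,\,z\in Q_j}(f(y)-f(z))^2,$$
$$\sum_{y\in Q_i}\deg(y)(f(y)-F_i)^2\le C\sum_{y,z\in Q_i}(f(y)-f(z))^2.$$

All pairs of distinct vertices on the right are edges. By Lemma 3.1(b), they lie in $B_G(x,\lambda_0r)$ with $\lambda_0=35+30\operatorname{diam}(\mathcal M)/s_*$, and every cell meeting $B_G(x,r)$ is contained in $B$. Replacing $\bar f$ by $g_0$ can only increase the left side of (1). Hence $C_P(r,\lambda_0)\le C\Phi(r)$. ∎

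**Proposition 3.3 (lower bound).** *Let $d(o_1,o_2)=\ell=R/20$ and $0<s\le\ell/1000$. Suppose that $\mu$ is a constant multiple of $dx$ outside $B(o_1,s)\cup B(o_2,s)$, and that for small $\varepsilon$*
$$\int_{B(o_i,s)}\rho_\varepsilon^2\ge c\,\Phi(1/\varepsilon),\qquad i=1,2.\tag{6}$$
*Then $\mu$ has loss at least $\Phi$ at scale $R$.*

*Proof.* Let $U_i=\mathcal V\cap B(o_i,2s)$. Lemma 3.1 gives
$$\operatorname{vol}U_i\ge cn^2\varepsilon^k\Phi(1/\varepsilon),\qquad\operatorname{vol}\big(\mathcal V\setminus(U_1\cup U_2)\big)\le Cn^2\varepsilon^k.$$
Choose a vertex $x$ within $2h$ of the midpoint of a minimizing geodesic from $o_1$ to $o_2$. Then $B_G(x,R/\varepsilon)\supset U_1\cup U_2$.

Fix a Lipschitz function $f$ on $\mathcal M$ equal to $(-1)^i$ on $B(o_i,3s)$. For $r=R/\varepsilon$, the left side of (1) is at least $\min_i\operatorname{vol}U_i$. Edges meeting $U_1\cup U_2$ contribute nothing to the sum on the right. That sum, taken over the whole graph, is therefore at most $C\varepsilon^2\,n^2\varepsilon^k$. This proves the bound on $C_P$.

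Now let $r+1$ be the graph distance from $x$ to $U_1\cup U_2$. For small $\varepsilon$ we have $\ell/(5\varepsilon)\le r\le R/\varepsilon$, while each $U_i$ has graph diameter at most $40s/\varepsilon+1\le r-1$. Thus $B_G(x,r)$ misses both sets and $B_G(x,2r)$ contains one of them. This proves the bound on $C_D$. ∎

### 3.3 Charts and cut-offs

We need to localize measures while almost preserving their doubling constants.

A doubling measure $\sigma$ on a length space has the annular decay property [Buc99, Corollary 2.2]: for $0<\eta<1$,
$$\sigma\big(B(x,s)\setminus B(x,(1-\eta)s)\big)\le C\eta^{c}\,\sigma(B(x,s)),$$
where $c,C>0$ depend only on the doubling constant.

**Lemma 3.4 (charts).** *Let $\sigma$ be a doubling measure on $\mathcal M$ or on $\mathbb R^k$, with $\sigma(2B)\le D\sigma(B)$ for radii up to $s_0$. For every $\theta>0$ there is $\eta>0$ with the following property. Transport $\sigma$ to the other space by a chart that distorts distances by a factor at most $1+\eta$. Then the image $\sigma'$ satisfies $\sigma'(2B)\le(1+\theta)D\sigma'(B)$ whenever $B$ has radius at most $s_0/2$ and $3B$ lies in the chart.*

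*Proof.* A ball of radius $s$ corresponds to a set between concentric balls of radii $s/(1+\eta)$ and $(1+\eta)s$. Hence, for a suitable point $x$,
$$\sigma'(2B)\le D\,\sigma(B(x,(1+\eta)s)),\qquad \sigma'(B)\ge\sigma(B(x,s/(1+\eta))).$$
Annular decay compares the two measures on the right. ∎

**Lemma 3.5 (cut-offs).** *Let $\psi\ge0$ be $L$-Lipschitz, $m\ge1$ and $\theta>0$. If $B$ has radius $s$ and $\sigma(2B)\le D\sigma(B)$, then*
$$(\psi^m\sigma)(2B)\le(1+\theta)D\,(\psi^m\sigma)(B)+C(m,\theta)(Ls)^m\sigma(2B).$$

*Proof.* Use $\sup_{2B}\psi\le\inf_B\psi+3Ls$ and $(x+y)^m\le(1+\theta)x^m+C(m,\theta)y^m$. ∎

## 4 Proofs for the minimal doubling constant

*Proof of Theorem 2.3(i).* The hypothesis says that $\rho_{2s}\le\rho_s$ for small $s$. Let $\varphi\ge0$ be smooth. By Fubini and Taylor expansion in normal coordinates,
$$\int\varphi\rho_s\,dx=|\mathbb B|\int\Big[\varphi+\frac{s^2}{2(k+2)}\Big(\Delta\varphi-\frac{\mathrm{Scal}}3\varphi\Big)\Big]d\mu+O(s^3),$$
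where $\mathbb B$ is the Euclidean unit ball. Comparing $s$ with $2s$ gives $\int(\Delta\varphi-\mathrm{Scal}\,\varphi/3)\,d\mu\le0$.

Put $\Lambda=1+\max|\mathrm{Scal}|$. Then $\xi=(\Lambda-\Delta)\mu$ is a nonnegative distribution, hence a finite measure. The kernel of $(\Lambda-\Delta)^{-1}$ is positive, continuous off the diagonal, and has the Euclidean singularity. It is therefore comparable to $g(d(x,y))$, where $g(t)$ equals $1$, $\ln(2+1/t)$ or $t^{2-k}$ according as $k=1$, $k=2$ or $k\ge3$. Averaging over a ball gives
$$\rho_s(x)\asymp\int g(d(x,y)+s)\,d\xi(y)\qquad(0<s\le s_*).\tag{7}$$

Let $\varepsilon\le s\le s_*$ and $z\in B(x,s)$. Since $d(z,y)+\varepsilon\le2(d(x,y)+s)$, we get $\rho_\varepsilon(z)\ge c\rho_s(x)$. So (3) holds with $\Phi_-=1$.

Next, for every $y$,
$$\big\langle g(d(\cdot,y)+\varepsilon)^2\big\rangle_{B(x,s)}\le C\,\Phi_k(s/\varepsilon)\,g(d(x,y)+s)^2.$$
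This is clear if $d(x,y)\ge2s$. Otherwise the left side is at most
$$Cs^{-k}\int_0^{3s}g(t+\varepsilon)^2t^{k-1}\,dt\le C\,\Phi_k(s/\varepsilon)\,g(s)^2.$$
Minkowski's integral inequality and (7) now give (3) with $\Phi_+=\Phi_k$. Apply Proposition 3.2. ∎

*Proof of Theorem 2.3(ii).* Take $o_1,o_2,s$ as in Proposition 3.3. Let $\chi_i\ge0$ be smooth, supported in $B(o_i,s)$ and equal to one on $B(o_i,s/2)$. Set
$$g(x)=\sum_{i=1}^2\chi_i(x)\int_{d(x,o_i)}^{\pi/2}\sin^{1-k}t\,dt\ \ge0.$$
On the hemisphere around $o_i$, the Laplacian of the integral is a negative multiple of $\delta_{o_i}$. Hence $\Delta g\le\Lambda$ as distributions, for some constant $\Lambda>0$.

We claim that, for all $x$ and all $t>0$,
$$\langle g\rangle_{B(x,2t)}\le\langle g\rangle_{B(x,t)}+C\min(t^2,1).\tag{8}$$
For $t\ge\pi/4$ this holds because $g\in L^1$. For $t<\pi/4$ we may first smooth $g$ by the heat flow. By the divergence theorem, its spherical mean $S(u)$ around $x$ satisfies
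$$S'(u)\le\Lambda\,\frac{|B(x,u)|}{|\partial B(x,u)|}\le\Lambda u\qquad(u\le\pi/2).$$
So $S(u)-\Lambda u^2/2$ is nonincreasing. Its average over $B(x,2t)$ is thus at most its average over $B(x,t)$, which gives (8).

Positive curvature leaves room for the error term in (8). For $t\le\pi/2$,
$$\int_0^{2t}\sin^{k-1}u\,du=2^k\int_0^t\sin^{k-1}u\,\cos^{k-1}u\,du,$$
and for $t\ge\pi/2$ we have $|B(x,2t)|\le2|B(x,t)|$. Therefore
$$|B(x,2t)|\le2^k\big(1-c\min(t^2,1)\big)|B(x,t)|.$$

Let $\mu$ be proportional to $(1+\eta g)\,dx$. For every ball $B$ of radius $t$,
$$\frac{\mu(2B)}{\mu(B)}\le2^k\big(1-c\min(t^2,1)\big)\big(1+C\eta\min(t^2,1)\big)\le2^k,$$
provided $\eta>0$ is small. Finally $\rho_\varepsilon\ge c\,(d(\cdot,o_i)+\varepsilon)^{2-k}$ on $B(o_i,s/4)$. Integrating the square gives (6) with $\Phi=\Phi_k$. ∎

**Remark 4.1.** For $k=2,3$ the same construction gives measures with VD($k$) and unbounded density. So Theorem 2.3(i) is not contained in the Ahlfors regular case. For $k\ge4$ the densities $1+\eta g$ are Muckenhoupt $A_1$ weights, so $(S^k,d,\mu)$ itself satisfies a local Poincaré inequality [FKS82]. The graph does not inherit it.

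## 5 Proofs for arbitrary doubling constants

### 5.1 A stability estimate and the upper bound

For a measure or function $\nu$ on $\mathbb R^k$, let $A_r\nu(x)$ be its average over the Euclidean ball $B(x,r)$. Write $\mathbb T=\mathbb R^k/\mathbb Z^k$.

**Proposition 5.1 (stability).** *Given $k$ and $D\ge1$, there are $\alpha_0,C_0>0$ with the following property. Let $0<\alpha\le\alpha_0$ and $0<r_1\le1$. Let $\nu$ be a $\mathbb Z^k$-periodic measure of mass one per period such that*
$$A_{2r}\nu\le DA_r\nu\quad(r>0),\qquad A_{2r}\nu\le(1+\alpha)A_r\nu\quad(0<r\le r_1).$$
*Then*
$$\int_{\mathbb T}(A_r\nu)^p\le C(k,D,\alpha,r_1)\,r^{-\tau}\qquad(0<r\le1)$$
*in each of the following cases:*

(a) *$k\ge4$, $p=2$ and $\tau=k-4+C_0\alpha$;*

(b) *$k\le3$, $p=\pm2$ and $\tau=C_0\alpha^2$.*

The two cases are proved in Sections 5.2 and 5.3.

*Proof of Theorem 2.4(i).* Let $\varepsilon\le s$ be small and $z\in B(x,s)$. Condition rVD($k+a$) gives
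$$c(\varepsilon/s)^a\rho_s(x)\le\rho_\varepsilon(z)\le C(s/\varepsilon)^k\rho_s(x),$$
and Fubini gives $\langle\rho_\varepsilon\rangle_{B(x,s)}\le C\rho_s(x)$. So (3) holds with $\Phi_-(r)=r^{2a}$ and $\Phi_+(r)=r^k$. This proves the bound $2a+k$, and with it the whole statement when $a$ exceeds a fixed $a_0(k)$. We may therefore assume $a\le a_0(k)\le1/4$.

Fix $x\in\mathcal M$ and $s\le s_1$, where $s_1=s_1(\mathcal M,\mu,a)$ is small. Pull $\mu$ back by $\Psi(y)=\exp_x(20sy)$, $|y|<1$, and normalize it to a probability measure $\tilde\mu$. By Lemma 3.4 and $2^a\le1+a$,
$$\tilde\mu(2B)\le2^k(1+a)^2\tilde\mu(B)\qquad\text{if }2B\subset B(0,1/2).$$
By rVD($k+1$), such a ball of radius $r$ has $\tilde\mu(B)\ge c(k)r^{k+1}$.

Let $\psi:\mathbb R^k\to[0,1]$ be 20-Lipschitz, equal to one on $B(0,1/5)$ and zero outside $B(0,1/4)$. Define
$$\nu=\psi^{k+2}\tilde\mu+(1-\psi)^{k+2}\,dy\qquad\text{on }[-\tfrac12,\tfrac12)^k,$$
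and extend $\nu$ and $\psi$ periodically.

Let $B$ have radius $r\le1/100$. One of $\psi$ and $1-\psi$ is at least $1/4$ on $B$, so $\nu(B)\ge c(k)r^{k+1}$. Lemma 3.5, applied to both summands, gives
$$\nu(2B)\le2^k(1+\theta)(1+a)^2\nu(B)+C(k,\theta)r^{k+2}\le\big[2^k(1+\theta)(1+a)^2+C'(k,\theta)r\big]\nu(B).$$

Take $\theta=1$, and use periodicity for $r>1/100$. This shows that $\nu$ is doubling with a constant depending only on $k$. Take $\theta=a$, and use $(1+a)^3\le1+4a$. This shows that $A_{2r}\nu\le(1+5a)A_r\nu$ for $r\le r_1(k,a)$. The mass of $\nu$ per period is comparable to one. So, after normalization, Proposition 5.1 applies with $\alpha=5a$ if $a_0(k)$ is small enough.

For $|y|<1/20$ and $\varepsilon\le s$ we have
$$\frac{\rho_\varepsilon(\Psi(y))}{\rho_s(x)}\asymp A_{\varepsilon/(20s)}\nu(y).$$
If $k\le3$, this gives (3) with $\Phi_\pm(r)=r^{25C_0a^2}$. If $k\ge4$, it gives (3) with $\Phi_+(r)=r^{k-4+5C_0a}$, and we keep $\Phi_-(r)=r^{2a}$. Proposition 3.2 completes the proof. ∎

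### 5.2 Proof of Proposition 5.1(a)

The autocorrelation of $\nu$ inherits the doubling inequality once from each factor. After averaging over rotations and dilations, it suffices to test the resulting inequality on a single power function.

Put $T_r=(1+\alpha)A_r-A_{2r}$ and $\phi_\tau(z)=|z|^{-\tau}$. Fix $z_0$ with $|z_0|=5$. The value $T_1^2F(z_0)$ depends only on the restriction of $F$ to $1\le|z|\le9$.

*Step 1: for a suitable $C_0$ we have $T_1^2\phi_\tau(z_0)<0$.* The spherical mean of a smooth function $F$ at radius $t$ has derivative $(t/k)A_t\Delta F$. Integrating gives
$$(A_2-A_1)F=\int_0^1u^{k-1}\int_u^{2u}t\,A_t\Delta F\,dt\,du=\kappa*\Delta F.$$
The kernel $\kappa\ge0$ is integrable, nonzero and supported in $\overline B(0,2)$. Thus, at $z_0$,
$$T_1^2\phi_\tau=\kappa*\kappa*\Delta^2\phi_\tau-2\alpha\,A_1(\kappa*\Delta\phi_\tau)+\alpha^2A_1^2\phi_\tau.$$

Write $\tau=k-4+\theta$ with $\alpha\le\theta\le1$. Away from the origin,
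$$\Delta\phi_\tau=-\tau(2-\theta)\phi_{\tau+2},\qquad\Delta^2\phi_\tau=-\tau(2-\theta)(\tau+2)\theta\,\phi_{\tau+4}.$$
Since $\alpha\le\tau$, it follows that $T_1^2\phi_\tau(z_0)\le\tau(-c\theta+C\alpha)$, with $c,C$ depending only on $k$. This is negative for $\theta=C_0\alpha$ with $C_0$ large. We take $\alpha_0=1/C_0$.

*Step 2: the autocorrelation.* Let $F=A_\delta\nu$, and let
$$g(z)=\int_{\mathbb T}F(x)F(x+z)\,dx.$$
This function is continuous, nonnegative and periodic, with mean one. For $r\le r_1$ we have $T_rF\ge0$. Since $T_r$ has an even kernel,
$$T_r^2g(z)=\int_{\mathbb T}T_rF(x)\,T_rF(x+z)\,dx\ge0.$$

Let $\bar g(t)$ be the mean of $g$ over the sphere $|z|=t$. Define
$$I(u)=\int_0^ut^{\tau-1}\bar g(t)\,dt,\qquad H(z)=\int_0^{r_1}t^{\tau-1}\bar g(t|z|)\,dt=\phi_\tau(z)\,I(r_1|z|).$$
The operators $T_r$ commute with rotations, and $T_1[g(t\,\cdot)]=(T_tg)(t\,\cdot)$. Therefore $T_1^2H\ge0$.

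For $1\le|z|\le9$,
$$0\le H(z)-I(r_1)\phi_\tau(z)\le I(9r_1)-I(r_1)\le C(k,r_1).$$
The last bound holds because $g\ge0$ is periodic with mean one. Applying $T_1^2$ at $z_0$ gives
$$0\le I(r_1)\,T_1^2\phi_\tau(z_0)+C(k,r_1).$$
By Step 1, $I(r_1)\le C(k,\alpha,r_1)$, uniformly in $\delta$.

*Step 3: conclusion.* For $2r\le r_1$, since $\tau<k$,
$$\int_{\mathbb T}(A_rF)^2=A_r^2g(0)\le Cr^{-k}\int_0^{2r}t^{k-1}\bar g(t)\,dt\le Cr^{-\tau}I(r_1).$$
As $\delta\to0$, $A_rF=A_\delta A_r\nu$ tends to $A_r\nu$ in $L^2(\mathbb T)$. For $r_1/2<r\le1$ we simply have $A_r\nu\le C(k,r_1)$. ∎

### 5.3 Proof of Proposition 5.1(b)

We run the heat flow from $\nu$. A Campanato-type iteration will show that the scale-invariant logarithmic gradient is $O(\alpha)$ in mean square. The growth rate of both moments is a multiple of the square of this quantity. In this subsection $C$ depends only on $k$ and $D$.

Let $q_t(x)=(4\pi t)^{-k/2}e^{-|x|^2/4t}$, let $P_t$ be convolution with $q_t$, and let $u_t=P_t\nu$. We use repeatedly that
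$$q_t\le(t'/t)^{k/2}q_{t'}\quad(t\le t'),\qquad|\nabla q_t|\le Ct^{-1/2}q_{2t}.\tag{9}$$

We have $P_t=\int_0^\infty A_{s\sqrt t}\,\pi(ds)$, where $\pi$ is the probability measure proportional to $s^{k+1}e^{-s^2/4}\,ds$. Doubling therefore gives
$$u_t\asymp A_{\sqrt t}\nu,\qquad u_{2t}\le Cu_t,\qquad u_t(x)\le C\big(1+|x-y|/\sqrt t\big)^Cu_t(y).\tag{10}$$
Splitting the same integral at $s=r_1/\sqrt t$ gives
$$u_{4t}\le(1+\alpha)u_t+Cu_t\int_{r_1/\sqrt t}^\infty s^C\,\pi(ds)\qquad(t\le r_1^2).$$
Hence, with $\beta=2\alpha$, there is $t_0=t_0(k,D,\alpha,r_1)\in(0,1]$ such that
$$u_{4t}\le(1+\beta)u_t\qquad(t\le t_0).\tag{11}$$

For $p=\pm2$ define
$$Z(t)=\int_{\mathbb T}u_t^p,\qquad e(t)^2=\frac t{Z(t)}\int_{\mathbb T}u_t^{p-2}|\nabla u_t|^2.$$
By (9) and (10), $e(t)\le C$. Integration by parts gives
$$-t\,(\ln Z)'(t)=p(p-1)\,e(t)^2\in[0,6e(t)^2].\tag{12}$$

**Lemma 5.2.** *There are $L>1$, $C_1$ and $\alpha_0>0$, depending only on $k$ and $D$, such that for $\alpha\le\alpha_0$ and $Lt\le t_0$,*
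$$e(t)\le\tfrac12e(Lt)+C_1\beta.$$

Assume the lemma for the moment. Iteration gives $e(t)\le2C_1\beta+C2^{-j}$ whenever $L^jt\le t_0$. Integrating (12), we obtain
$$\ln\frac{Z(t)}{Z(t_0)}\le48\,C_1^2\beta^2\ln\frac{t_0}t+C\qquad(t\le t_0).$$
For $t_0\le t\le1$, the function $u_t$ is bounded above and below in terms of $k$ and $t_0$. Since $\int_{\mathbb T}(A_r\nu)^p\asymp Z(r^2)$, Proposition 5.1(b) follows.

*Proof of Lemma 5.2.* Let $L=4^m$, with $m\ge1$ to be chosen, and let $\alpha_0$ be so small that $(1+\beta)^m\le2$. Put
$$T=Lt,\qquad W=u_T^{p-2}/Z(T),\qquad\|F\|^2=\int_{\mathbb T}|F|^2W.$$
Then $\|u_T\|=1$ and $\sqrt T\,\|\nabla u_T\|=e(T)$. By (11), $u_T\le2u_t$, and by (12), $Z(T)\le Z(t)$. Since $p-2\in\{0,-4\}$,
$$e(t)\le4\sqrt t\,\|\nabla u_t\|.\tag{13}$$

By (10), $W(x)\le C(1+|x-y|/\sqrt T)^CW(y)$. Gaussian tails absorb this polynomial factor. So for periodic $F\ge0$,
$$WP_TF\le CP_{2T}(WF),\qquad\|P_{8T}F\|\le C\|F\|.\tag{14}$$
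The second bound uses Jensen's inequality and $P_{8T}W\le CW$.

Let $s=t/3$ and $\zeta=(1+\beta)u_s-u_{s+t}$. By (11), $\zeta\ge0$.

*Step 1: $\zeta$ is small at the coarse scale.* We have
$$P_{4T}\zeta=\beta u_{4T+s}-\int_{4T+s}^{4T+s+t}\Delta u_\sigma\,d\sigma.$$
In the integral, $\sigma-T\in[3T,4T]$. Hence
$$|\Delta u_\sigma|\le|\nabla q_{\sigma-T}|*|\nabla u_T|\le CT^{-1/2}P_{8T}|\nabla u_T|.$$
With (10) and (14) this gives
$$\|P_{4T}\zeta\|\le C\big(\beta+L^{-1}e(T)\big).\tag{15}$$

*Step 2: positivity controls the finer scales.* Let $0<\sigma\le2T$. By (9), (14), the self-adjointness of $P_{2T}$ and $\zeta\ge0$,
$$\begin{aligned}\|P_\sigma\zeta\|^2&\le(2T/\sigma)^{k/2}\int_{\mathbb T}P_\sigma\zeta\cdot W\,P_T(P_T\zeta)\\&\le C(T/\sigma)^{k/2}\int_{\mathbb T}P_{\sigma+2T}\zeta\cdot W\,P_T\zeta\ \le\ C(T/\sigma)^{k/2}\|P_{4T}\zeta\|^2.\end{aligned}$$
Take $\sigma=2(jt-s)$ with $1\le j<L$. The gradient bound in (9) then gives
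$$\sqrt t\,\|\nabla P_{jt-s}\zeta\|\le Cj^{-1/2}(L/j)^{k/4}\|P_{4T}\zeta\|.\tag{16}$$

*Step 3: telescoping.* Since $P_{jt-s}\zeta=(1+\beta)u_{jt}-u_{(j+1)t}$,
$$u_t=u_T+\sum_{j=1}^{L-1}\big(P_{jt-s}\zeta-\beta u_{jt}\big).$$
By (9) and (10), $\sqrt t\,|\nabla u_{jt}|\le C_Lu_T$, where $C_L$ may also depend on $L$. Because $k\le3$,
$$\sum_{j<L}j^{-1/2}(L/j)^{k/4}\le L^{3/4}\sum_{j\ge1}j^{-5/4}\le CL^{3/4}.$$
Combining (13), (15) and (16), we find
$$e(t)\le4L^{-1/2}e(T)+CL^{3/4}\big(\beta+L^{-1}e(T)\big)+C_L\beta.$$
The coefficient of $e(T)$ is $O(L^{-1/4})$. Choose $L$ so that it is at most $1/2$. ∎

### 5.4 The examples

**Lemma 5.3.** *There is $c_k>0$ with the following property. For $0<a\le1$ there is a locally finite measure $\sigma$ on $\mathbb R^k$ satisfying* VD($k+a/4$) *such that, for every $s>0$ and all small $\varepsilon$,*
$$\int_{B(0,s)}(A_\varepsilon\sigma)^2\ge c(s)\,\varepsilon^{-\gamma},\qquad\gamma=(k-4)_++c_k\,\omega_k(a).$$

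*Proof. Case $k\ge4$.* Take $\sigma=\phi_b\,dx$ with $\phi_b(x)=|x|^{-b}$ and $b\in[k-2,k-1]$. By scaling, it suffices to bound $A_2\phi_b(x)/A_1\phi_b(x)$. For $b=k-2$ this ratio is at most one, by superharmonicity.

The $b$-derivative of its logarithm is the difference of the $\phi_b$-weighted means of $\ln|y|$ over $B(x,1)$ and $B(x,2)$. If $|x|\ge3$, this difference is at most $\ln5$. If $|x|<3$, both means are bounded in terms of $k$. So $b=k-2+c_ka$ gives VD($k+a/4$) for small $c_k$. Finally $A_\varepsilon\phi_b\ge c\varepsilon^{-b}$ on $B(0,\varepsilon)$, and $2b-k\ge k-4+c_ka$.

*Case $k\le3$.* We use a Riesz product, a classical source of singular doubling measures (compare [BA56]). For small $\delta\le1/2$ let
$$\Pi_j(t)=\prod_{i=0}^{j-1}\big(1+\delta\cos(2\pi3^it)\big).$$
The frequencies of $\Pi_{j+1}-\Pi_j$ have modulus at least $3^j/2$, and its Fourier coefficients have absolute sum at most $\delta(1+\delta)^j$. Its integral over any interval is therefore $O(\delta2^{-j})$. So $\Pi_j\,dt$ converges to a measure $\varsigma$ with $|\varsigma(I)-|I||\le C\delta$ for all bounded intervals $I$.

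Let $\sigma$ be the product of $\varsigma$ with Lebesgue measure on $\mathbb R^{k-1}$. By Fubini, $\sigma(B)=(1+O(\delta))|B|$ for balls of radius at least $1/3$.

For a ball $B$ of radius $r<1/3$, choose $j$ with $1/3\le3^jr<1$. We have $\sigma=\Pi_j(x_1)\,\sigma_j$, where $\sigma_j(E)=3^{-jk}\sigma(3^jE)$. Moreover $|(\ln\Pi_j)'|\le C\delta3^j$. It follows that both $A_r\sigma(x)$ and $A_{2r}\sigma(x)$ equal $e^{O(\delta)}\Pi_j(x_1)$. Hence $\sigma$ satisfies VD($k+a/4$) when $\delta$ is a small multiple of $a$.

By Parseval, $\int_0^1\Pi_j^2=(1+\delta^2/2)^j$. Since $\Pi_j(t)\ge2^{-i}\Pi_{j-i}(3^it)$, the same lower bound holds on each fixed interval $[0,3^{-i}]$, up to a factor depending on $i$. This proves the claim with exponent $\log_3(1+\delta^2/2)\ge c_ka^2$. ∎

*Proof of Theorem 2.4(ii).* Take $o_1,o_2,s$ as in Proposition 3.3, and $\sigma$ from Lemma 5.3. Let $\sigma_i$ be the image of $\sigma|_{B(0,2s)}$ under $\exp_{o_i}$. If $s$ is small, Lemma 3.4 gives $\sigma_i(2B)\le2^{k+a/2}\sigma_i(B)$ whenever $B$ has radius at most $s/10$ and $2B$ meets $B(o_i,s)$.

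Let $\psi_i\ge0$ be Lipschitz, equal to one on $B(o_i,s/2)$ and zero outside $B(o_i,s)$. Set $\sigma'=\psi_1^k\sigma_1+\psi_2^k\sigma_2$. Then
$$\sigma'(2B)\le2^{k+a}\sigma'(B)+C|B|$$
for all balls. For radii at most $s/10$ this follows from Lemma 3.5. For larger radii it holds because $\sigma'$ is finite.

Choose $\eta>0$ with $2^{k+a/2}+C\eta\le2^{k+a}$, and let $\mu$ be proportional to $dx+\eta\sigma'$. Then $\mu(2B)\le2^{k+a}\mu(B)$ for every ball with $|2B|\le2^{k+a/2}|B|$. This covers all small balls, and it covers all balls if $dx$ satisfies VD($k$). Lemma 5.3 gives (6) with $\Phi(r)=r^\gamma$, so Proposition 3.3 applies. ∎

*Proof of Theorem 2.4(iii).* Choose $b\in[1,a)$ with $2b-1\ge\gamma$. The measure $\sigma=|x_1|^b\,dx$ on $\mathbb R^k$ satisfies VD($k+b$). Indeed,
$$\sigma(B(x,2r))=2^{k+b}\sigma(B(x/2,r)),$$
and $\sigma(B(x,r))$ is an even convex function of $x_1$.

Let $\Sigma=\partial B(o,\ell)$ be a small geodesic sphere, with $\ell\le R/40$, and let $\mu$ be proportional to $d(x,\Sigma)^b\,dx$. Near a point of $\Sigma$, use Fermi coordinates, whose first coordinate is the signed distance to $\Sigma$. On a small enough neighborhood, their distortion and Jacobian are arbitrarily close to one. By Lemma 3.4, small balls there satisfy $\mu(2B)\le2^{k+a}\mu(B)$. Away from $\Sigma$ the density is continuous and positive. Compactness gives rVD($k+a$).

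Let $f=1_{B(o,\ell)}$, and let $x$ be a vertex within $2h$ of $o$. The ball $B_G(x,R/\varepsilon)$ contains $\mathcal V\cap B(o,2\ell)$. By Lemma 3.1, the left side of (1) is at least $cn^2\varepsilon^k$.

An edge on which $f$ changes has both ends within $2\varepsilon$ of $\Sigma$. On the $3\varepsilon$-neighborhood of $\Sigma$ we have $w\le C\varepsilon^{2b}$. So there are at most $Cn^2\varepsilon^k\varepsilon^{2b+1}$ such edges, and $C_P(R/\varepsilon,\infty)\ge c\,\varepsilon^{-(2b-1)}$. ∎

*Proof of Corollary 2.7.* For a doubling measure,
$$\int\mu(B(x,\varepsilon))\,d\mu(x)\asymp\sum_i\mu(Q_i)^2\asymp\varepsilon^k\int_{\mathcal M}\rho_\varepsilon^2.$$
The bounds (3) proved in Section 5.1 show that the last integral is $O(\varepsilon^{-(k-4)_+-C_k\omega_k(a)})$. For the measures of Theorem 2.4(ii), it is at least $c\,\varepsilon^{-(k-4)_+-c_k\omega_k(a)}$ by (6). ∎
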